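# Tight complexity bounds for first order potential reduction, with and without convexity

Claude

*Autonomous unpublished manuscript*

## 1 Problem and duality gap

Let $f:\mathbb R^n\to[0,\infty)$ be continuously differentiable, and suppose that the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad x\ge 0 \tag{1}$$

has a solution with value zero. Let $e$ be the all-ones vector and $\|\cdot\|$ the Euclidean or spectral norm. Given $0<\epsilon<f(e)$, the task is to find $x\ge0$ with $f(x)\le\epsilon$. Skajaa [13] does this by applying the proximal gradient algorithm (PG-algorithm) to the potential

$$\phi=g+h,\qquad g(x)=\rho\log f(x),\qquad h(x)=-\sum_j\log x_j .$$

Put $\mathcal L_e=\{x>0:\phi(x)\le\phi(e)\}$, with $\log 0=-\infty$. We keep the following assumptions of [13], and their labels, throughout.

**Assumptions I**

(A3) $\rho\ge n+\sqrt n$.

(A4) $\|x\|_\infty\le M$ and $\|\nabla f(x)\|_\infty\le M$ on $\mathcal L_e$.

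(A5) $f(x+d)\le f(x)+\nabla f(x)^Td+\lambda\|d\|^2$ for $x\in\mathcal L_e$ and $d\in\mathbb R^n$, where $\lambda\ge1$.

For convex $f$ and $\rho=\mathcal O(n)$, the bound in [13] is $\mathcal O(n^2\lambda M^2/\epsilon)$ iterations, with a logarithmic factor suppressed. That note writes $f>0$, but its Lemma 3 uses an optimal value of zero, so we let $f$ vanish.

Convexity enters that proof only once, to show that $\nabla f(x)>0$ implies $f(x)\le x^T\nabla f(x)$. This suggests the following family of conditions. Here $M\le R\le\infty$, the positive and negative parts of a vector $q$ are written $q_+,q_-\ge0$, and $\infty\cdot0=0$.

**Assumptions II**

(G$_R$) For all $x\ge0$,

$$f(x)\ \le\ \Gamma_f(x):=x^T\nabla f(x)+R\,\|\nabla f(x)_-\|_1 .$$

For finite $R$, the right side is the duality gap $\max_{z\in[0,R]^n}\nabla f(x)^T(x-z)$. Condition (G$_\infty$) is weak Wolfe duality for (1), and it suffices for the proof in [13]. Let $\mathcal F_R$ be the class of functions satisfying (A4), (A5) and (G$_R$). These classes grow with $R$.

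Every convex instance lies in the smallest class, $\mathcal F_M$. Indeed, if $z$ solves (1) and $0<\delta\le1$, then $\phi(z+\delta(e-z))\le\phi(e)+(\rho-n)\log\delta$. So (A4) gives $z\le Me$, and $f(x)\le\nabla f(x)^T(x-z)$ gives (G$_M$).

We prove three results. Put $\kappa=\min\{R/M,\,n\}$.

* **Upper bound (Theorem 1).** For $\rho=\mathcal O(n)$, a variant of the PG-algorithm takes $\mathcal O(n^2\lambda M^2/\epsilon)$ iterations on $\mathcal F_\infty$, with no logarithm. If also $\rho\ge2n$, it takes $\mathcal O(\kappa n\lambda M^2/\epsilon)$ iterations on $\mathcal F_R$, without knowing $R$. The original algorithm meets both bounds up to a logarithm.
* **Lower bound (Theorem 2).** Let $n$ be large, $M\ge2$ and $\lambda M^22^{-\sqrt n/200}\le\epsilon\le1/(\lambda n)$. Then every randomized algorithm needs $\Omega(\kappa n\lambda M^2/\epsilon)$ queries on $\mathcal F_R$, even with derivatives of all orders.
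* **Convex objectives (Theorem 3).** Let $n\ge2$, $\rho\le2n$, $M\ge8$ and $\epsilon<1/64$. With the steplength of [13], the worst case of the PG-algorithm on convex $f$ is $\Theta\big(\frac{\rho\lambda}{\epsilon}\max\{\frac n{\rho-n},M^2\}\big)$ iterations.

The lower bound is the main result. In the stated range, it shows that $n^2\lambda M^2/\epsilon$ is optimal in all four parameters, among all methods, on problems with weak duality. Its instances are nonconvex. This is unavoidable, since cutting planes solve convex instances with $\mathcal O(n\log(n\lambda M^2/\epsilon))$ queries [12].

Nonconvex problems with weak duality were studied by Martin [10], and inequalities like (G$_R$) occur in policy optimization [1]. For upper bounds on nonconvex barrier methods, see [5, 6]; the bound in [5] is also quadratic in the barrier parameter.

The closest lower bounds concern small Euclidean gradients. Carmon et al. [4] proved gradient descent optimal when the dimension exceeds the number of queries, and [11, 16] treat gradient-dominated functions. Low dimensions were studied in [3, 8, 14, 15]. Optimality is now known in every dimension at least seven [17], and up to logarithms in dimension six [18]. We therefore do not claim as new that descent can be hard in low dimension. What Theorem 2 adds is the sharp joint dependence on $n$, $R$ and $\epsilon$. This requires separate control of the positive and negative parts of the gradient, which a Euclidean gradient bound does not give.

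## 2 Potential reduction under the gap inequality

### 2.1 Description of algorithm

For a closed convex function $\tilde h$ and a steplength $t>0$, define

$$x^+=\operatorname*{argmin}_u\Big(\tilde h(u)+\frac1{2t}\|u-x+t\nabla g(x)\|^2\Big),\qquad G=\frac{x-x^+}t. \tag{2}$$

The PG-algorithm of [13] starts at $e$ and repeats (2) with $\tilde h=h$ and $t=\epsilon/(2\rho\lambda)$.

The *clipped* PG-algorithm works in stages. A stage starts at an anchor $a$, initially $e$, and repeats (2) with $t=f(x)/(2\rho\lambda)$ and

$$\tilde h(u)=h_a(u):=\max\{h(u)-h(a),\ -e^T(u-a)/M\}.$$

The first iterate with $f\le f(a)/2$ becomes the next anchor. The algorithm stops when an anchor has $f\le\epsilon$. Each iteration evaluates $f$ and $\nabla f$ once.

### 2.2 Convergence and complexity

The first lemma is the descent argument of [13], applied to both choices of $\tilde h$.

**Lemma 1.** *Let $x\in\mathcal L_e$ and $0<t\le f(x)/(2\rho\lambda)$. Suppose that $\tilde h=h$, or that $\tilde h=h_a$ with $a\in\mathcal L_e$ and $(g+h_a)(x)\le g(a)$. Then $x^+\in\mathcal L_e$ and*

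$$(g+\tilde h)(x^+)\le(g+\tilde h)(x)-\tfrac t2\|G\|^2. \tag{3}$$

*Moreover, $G=\nabla g(x)-y$, where $1/M\le y_j\le1/x_j^+$ for all $j$.*

*Proof.* Optimality in (2) gives $G=\nabla g(x)-y$ with $-y\in\partial\tilde h(x^+)$. Hence $\tilde h(x^+)-\tilde h(x)\le t\,y^TG$. From $\log r\le r-1$ and (A5),

$$g(x^+)-g(x)\le-t\nabla g(x)^TG+\tfrac t2\|G\|^2 .$$

Adding these proves (3). It follows that $\phi(x^+)\le\phi(x)$ in the first case. In the second case, $h_a\ge h-h(a)$ gives $\phi(x^+)\le\phi(a)$. Thus $x^+\in\mathcal L_e$ and $x^+\le Me$. Finally, $y_j$ is a convex combination of $1/x_j^+$ and $1/M$. □

Set $\omega=n/\kappa$ if $\rho\ge2n$, and $\omega=1$ otherwise.

**Proposition 1.** *If $f\in\mathcal F_R$, the step in Lemma 1 satisfies $\|G\|^2\ge\omega/(9M^2)$.*

*Proof.* Write $q=\nabla g(x)$. Since $\|tq\|_\infty\le M/2$,

$$x^Tq=(x^+)^Ty+G^T(x^++tq)\le n+\tfrac32\sqrt n\,M\|G\|.$$

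Multiplying (G$_R$) by $\rho/f(x)$ therefore gives

$$\rho\le n+\tfrac32\sqrt n\,M\|G\|+R\|q_-\|_1. \tag{4}$$

If $\|G\|<1/(3M)$, then $q=G+y>0$, and (4) contradicts (A3). This settles the case $\omega=1$.

Otherwise $\rho\ge2n$ and $R=\kappa M$. We have $(q_j)_-\le(|G_j|-1/M)_+\le MG_j^2/4$. If $\|G\|^2<n/(9\kappa M^2)$, then (4) yields $2n<n+n/2+n/36$, which is false. □

**Theorem 1.** *Assume (A3) and let $f\in\mathcal F_R$. The clipped PG-algorithm and the PG-algorithm reach $f\le\epsilon$ within, respectively,*

$$\frac{300\rho^2\lambda M^2}{\omega\epsilon}\qquad\text{and}\qquad 1+\frac{36\rho^2\lambda M^2}{\omega\epsilon}\log\frac{Mf(e)}\epsilon$$

*iterations.*

*Proof.* Lemma 1 applies to every step, by induction. In a stage with anchor $a$, each step lowers $g+h_a$ by at least $\omega f(a)/(72\rho\lambda M^2)$. Since $h_a\ge-n$ on $\mathcal L_e$, we have $g+h_a\ge g(a)-2\rho$ as long as $f>f(a)/2$. So the stage has at most $1+144\rho^2\lambda M^2/(\omega f(a))$ steps.

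Its first step has length $t\|G\|\le\sqrt nM$. Proposition 1 and $\omega\le n$ then give $\omega f(a)\le6\rho^2\lambda M^2$. Hence the stage has at most $150\rho^2\lambda M^2/(\omega f(a))$ steps. The numbers $1/f(a)$ sum to at most $2/\epsilon$ over all stages, which proves the first bound.

In the PG-algorithm, each step from a point with $f>\epsilon$ lowers $\phi$ by at least $\omega\epsilon/(36\rho\lambda M^2)$. At such points $\phi\ge\rho\log\epsilon-n\log M$. This proves the second bound. □

## 3 A lower bound for all algorithms

A *local query* at $x\in\mathbb R^n$ returns the germ of $f$ at $x$, and hence the value and all derivatives there. In this section,

$$n\ge n_0,\qquad M\ge2,\qquad \lambda\ge1,\qquad \lambda M^22^{-\sqrt n/200}\le\epsilon\le\frac1{\lambda n}. \tag{5}$$

Since the classes grow with $R$, we may assume $R=\kappa M$. Put $T=\kappa n\lambda M^2/\epsilon$, so that $n^2\le T\le n^22^{\sqrt n/200}$.

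### 3.1 Description of the hard functions

We hide a sequence of $\Theta(T)$ *keys*. A key is a random subset of a block of variables. To make progress, an algorithm must raise the variables in the key and keep the rest of the block low. If many key variables are too low, the gradient has enough negative entries for (G$_R$). If many other variables are too high, it has enough positive entries. The balance between these alternatives produces the factor $\kappa$.

Revealing the keys in order through monotone gates follows the idea of [4]. There are far more keys than variables, so we reuse the blocks recursively, in the manner of a binary counter or a Klee–Minty path [9].

**Scalar functions.** Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi(1-r)=1-\psi(r)$, and $0<\psi'\le2$ on $(0,1)$. Define

$$\eta(r)=\psi(8r-1),\qquad\chi(r)=\psi(4r-1),\qquad\zeta(r)=\int_{-\infty}^r\psi .$$

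Then $\eta$ rises from 0 to 1 on $[\frac18,\frac14]$, and $\chi$ does so on $[\frac14,\frac12]$. The function $\zeta$ is convex, $0\le\zeta(r)\le r\psi(r)$, and $\zeta(r)=r-\frac12$ for $r\ge1$.

Let $\tau\in(0,\frac12)$ satisfy $\psi(\tau)=\frac18$. Fix a convex $C^\infty$ function $v$ with $\min v=0$, with $v'=-1$ on $(-\infty,\tau/2]$, and with $v'=1$ on $[\tau,\infty)$.

The letter $C$ denotes constants depending only on $\psi$ and $v$. Three more absolute constants are chosen in this order: a small $\theta\in(0,1)$, a small $c_1\in(0,1)$, and a large $n_0$.

**Parameters.** Let $S$ be the largest even integer with $2^{S/2}\le c_1T$. For $1\le s\le S$, put

$$m_s=\min\{s^2,S\},\qquad d_s=\Big\lfloor\frac n{3m_s}\Big\rfloor,\qquad w_s=\max\Big\{\Big\lceil\frac{d_s}{3\kappa}\Big\rceil,\ 400m_s\Big\},$$

$$\epsilon_s=2^{(s-S)/2}\epsilon,\qquad p_s=\frac{\epsilon_s}{m_s},\qquad\ell_s=\sqrt{\frac{\epsilon_sm_s}{\theta\lambda w_s}},\qquad\gamma_s=\frac{768\,\epsilon}{Md_s}.$$

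Note that $m_s\ge s$ and $\sum_s1/m_s<3$.

**Lemma 2.** *For each $\theta$, the constants $c_1$ and $n_0$ can be chosen so that:*

(a) $S\ge2$, $\ \sum_sd_s\le n$, $\ d_s\ge S$, *and* $w_s\le d_s/2$;

(b) $\sum_s\ell_s\le1/768$;

(c) $p_s\psi'(r)/(w_s\ell_s)\ge2\gamma_s$ *for* $r\in[\tau/2,1-\tau]$.

*Proof.* The bounds on $T$ give $2\le S\le4\log_2n+\sqrt n/100$ for large $n$, and so $4800S^2\le n$. Thus $d_s\ge n/(6m_s)\ge800S$, and (a) follows.

For (b), use $\ell_s\le\sqrt{\epsilon_s/\theta}$ to get $\sum_s\ell_s\le C/\sqrt{\theta n}$.

For (c), use $w_s\le400m_sn/\kappa$ and $d_s\ge n/(6m_s)$:

$$\Big(\frac{p_s}{w_s\ell_s\gamma_s}\Big)^2=\frac{\theta\lambda\epsilon_sM^2d_s^2}{768^2\,m_s^3w_s\epsilon^2}\ \ge\ \frac{\theta\,T\,2^{(s-S)/2}}{Cm_s^6}\ \ge\ \frac\theta{Cc_1}\,\inf_{i\ge1}\frac{2^{i/2}}{i^{12}} .$$

The infimum is positive, as is the minimum of $\psi'$ on $[\tau/2,1-\tau]$. So a small $c_1$ suffices. □

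**Keys.** Choose disjoint blocks $B_1,\dots,B_S\subseteq\{1,\dots,n\}$ with $|B_s|=d_s$. For $j\in B_s$, write $z_j=(x_j-M/4)/\ell_s$. A key of level $s$ is a uniformly random subset $K\subset B_s$ of size $w_s$. Its *score* is

$$u_K(x)=\frac1{w_s}\sum_{j\in K}\psi(z_j)-\frac1{d_s-w_s}\sum_{j\in B_s\setminus K}\psi(z_j)\ \in[-1,1].$$

**Counters.** A counter is a random pair of functions $(P,D)$, where $P$ measures progress and $D$ signals completion. The counter of level 0 is the constant pair $(0,1)$. A counter of level $s\ge1$ has three independent ingredients:

* a counter $(P_1,D_1)$ of level $s-1$;
* a key $K$ of level $s$, with score $u=u_K$;
* a counter $(P_2,D_2)$, of level $s-1$ if $s$ is odd and of level 0 if $s$ is even.

It is defined by

$$\begin{aligned}P&=(1-\chi(u))P_1+\chi(u)(\Delta_{s-1}+P_2)+p_s(1+u)\big[\eta(u)+(1-\eta(u))D_1\big],\\ D&=\chi(u)D_2 .\end{aligned} \tag{6}$$

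Here $\Delta_0=0$, and $\Delta_s=2\Delta_{s-1}+2p_s$ for odd $s$, while $\Delta_s=\Delta_{s-1}+2p_s$ for even $s$. Odd levels double the number of keys. Even levels pass the completion signal to a larger scale, which keeps its derivatives small.

A counter of level $s$ depends only on the $\psi(z_j)$ with $j\in B_1\cup\dots\cup B_s$. By induction, $0\le D\le1$ and

$$0\le P\le\Delta_s\le\sum_{r\le s}2p_r2^{(s-r+1)/2}\le9\epsilon_s. \tag{7}$$

**The objective.** Let $(P,D)$ be a counter of level $S$, and put

$$W(x)=\sum_s\sum_{j\in B_s}\gamma_s\ell_s\,v(z_j),\qquad V(x)=\frac{M^2}{16}\sum_{j=1}^n\zeta\Big(\frac{2x_j}M-1\Big),$$

$$F=W-P+12\epsilon(1-D)-\epsilon,\qquad f=\epsilon\,\zeta(F/\epsilon)+V. \tag{8}$$

This defines a distribution on finitely many nonnegative $C^\infty$ functions. By (7),

$$D(x)=0\quad\Longrightarrow\quad F(x)\ge2\epsilon\quad\Longrightarrow\quad f(x)\ge\tfrac32\epsilon. \tag{9}$$

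### 3.2 Verification of the assumptions

The statements in this subsection hold for every choice of the keys.

**Lemma 3.** *For small enough $\theta$, we have $\|\nabla^2f\|\le2\lambda$ and $\|\nabla f\|_\infty\le M$ on $\mathbb R^n$.*

*Proof.* Put $\sigma_s^2=1/(w_s\ell_s^2)=\theta\lambda/(\epsilon_sm_s)$, so that $\sigma_{s-1}\le3\sigma_s$. Since $w_s\le d_s/2$, a score of level $s$ satisfies

$$\|\nabla u\|\le C\sigma_s,\qquad\|\nabla^2u\|\le C\sigma_s^2 .$$

A signal $D$ of level $s$ is a product of at most two factors $\chi(u)$, of levels $s$ and $s-1$. Hence $D$ and $D_1$ in (6) obey bounds of the same form.

Let $\Lambda_s$ and $H_s$ be the suprema of $\|\nabla P\|$ and $\|\nabla^2P\|$ over all points and all counters of level $s$. Differentiate (6). The terms in which all derivatives fall on $P_1$ or $P_2$ form a convex combination. Using (7) and $p_s\le\epsilon_s$ for the other terms, we get

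$$\Lambda_s\le\Lambda_{s-1}+C\epsilon_s\sigma_s,\qquad H_s\le H_{s-1}+C\sigma_s\Lambda_{s-1}+C\epsilon_s\sigma_s^2,$$

with $\Lambda_0=H_0=0$. For $r\le s$,

$$\frac{\epsilon_r\sigma_r}{\epsilon_s\sigma_s}=2^{-(s-r)/4}\sqrt{\frac{m_s}{m_r}}\le2^{-(s-r)/4}(1+s-r).$$

Summing over $r$ shows that $\Lambda_{s-1},\Lambda_s\le C\epsilon_s\sigma_s$. Consequently $H_s\le H_{s-1}+C\theta\lambda/m_s$, and

$$\Lambda_S\le C\sqrt{\theta\lambda\epsilon},\qquad H_S\le C\theta\lambda .$$

The derivatives of $12\epsilon D$ satisfy the same two bounds. So do those of $W$. Indeed, for large $n_0$, Lemma 2(a) and (c) give

$$\|\nabla W\|^2\le\sum_sd_s\gamma_s^2\le C\epsilon^2\le\theta\lambda\epsilon,\qquad\|\nabla^2W\|\le C\max_s\frac{\gamma_s}{\ell_s}\le C\max_sp_s\sigma_s^2\le C\theta\lambda .$$

By the chain rule, $\epsilon\zeta(F/\epsilon)$ has gradient norm at most $C\sqrt{\theta\lambda\epsilon}$ and Hessian norm at most $C\theta\lambda$. As $\lambda\epsilon\le1$, we can fix $\theta$ so that these are at most $1$ and $\lambda$. Finally, $\|\nabla V\|_\infty\le M/8$ and $\|\nabla^2V\|\le\frac12$. □

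Call a vector $q$ *large on $B_r$* if at least one of the following holds:

* at least $w_r/8$ indices $j\in B_r$ have $q_j\le-\gamma_r$;
* at least $d_r/16$ indices $j\in B_r$ have $q_j\ge\gamma_r$.

Since $w_r\ge d_r/(3\kappa)$ and $R=\kappa M$, either alternative implies

$$\frac M4\|q_+\|_1+\frac R2\|q_-\|_1\ \ge\ \frac{Md_r\gamma_r}{64}=12\epsilon. \tag{10}$$

**Lemma 4.** *Let $(P,D)$ be a counter of level $s$, let $\beta\ge0$, and suppose $D(x)<1$. Then $q=\nabla(W-P-\beta D)(x)$ is large on some $B_r$ with $r\le s$.*

*Proof.* We use induction on $s$. The statement is vacuous at level 0. For $s\ge1$ there are three cases.

*Case 1: $u(x)\ge\frac12$.* Freeze the variables in $B_s$. Then $P+\beta D$ equals $P_2+\beta D_2$ plus a constant, and $D_2(x)<1$. The induction hypothesis applies.

*Case 2: $u(x)\le\frac14$ and $D_1(x)<1$.* Again freeze $B_s$. Then $P+\beta D$ equals $P_1+\beta_1D_1$ plus a constant, where $\beta_1=p_s(1+u)(1-\eta(u))\ge0$. The induction hypothesis applies.

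*Case 3: $u(x)<\frac12$, and either $u(x)>\frac14$ or $D_1(x)=1$.* Now the square bracket in (6) equals 1. So the derivative of $P+\beta D$ with respect to $u$ is

$$A=\chi'(u)(\Delta_{s-1}+P_2-P_1+\beta D_2)+p_s+p_s(1+u)\eta'(u)(1-D_1)\ \ge\ p_s .$$

For $j\in B_s$ we have

$$q_j=\gamma_sv'(z_j)-\frac{A\psi'(z_j)}{w_s\ell_s}\quad(j\in K),\qquad q_j=\gamma_sv'(z_j)+\frac{A\psi'(z_j)}{(d_s-w_s)\ell_s}\quad(j\notin K).$$

Because $u<\frac12$, either the mean of $1-\psi(z_j)$ over $K$ or the mean of $\psi(z_j)$ over $B_s\setminus K$ exceeds $\frac14$.

In the first event, at least $w_s/8$ indices of $K$ have $\psi(z_j)\le\frac78$, that is, $z_j\le1-\tau$. Each has $q_j\le-\gamma_s$. This follows from $v'=-1$ when $z_j\le\tau/2$, and from Lemma 2(c) otherwise.

In the second event, at least $(d_s-w_s)/8\ge d_s/16$ indices of $B_s\setminus K$ have $z_j\ge\tau$. Each has $q_j\ge\gamma_s$. □

**Lemma 5.** *Let $M\ge2$. For any function $f\ge V$ with $0<f(e)<M/32$, we have $\mathcal L_e\subset(0,M)^n$.*

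*Proof.* Let $x>0$ and $r=\|x\|_\infty\ge M$. Then

$$f(x)\ge\frac{M^2}{16}\Big(\frac{2r}M-\frac32\Big)\ge\frac{Mr}{32}>rf(e).$$

Hence $\phi(x)>\phi(e)+(\rho-n)\log r\ge\phi(e)$. □

**Proposition 2.** *Every function (8) belongs to $\mathcal F_R$, has $f(e)>\epsilon$, and vanishes at some $x\ge0$.*

*Proof.* All scores vanish at $e$, so $f(e)>\epsilon$ by (9). Also $V(e)=0$ and $W(e)\le\sum_sd_s\gamma_sM=768S\epsilon$. Thus $f(e)\le780S\epsilon\le780/\sqrt n<M/32$ for large $n_0$. Lemmas 3 and 5 now give (A4) and (A5).

To prove (G$_R$), fix $x\ge0$ and put $q=\nabla F(x)$. We claim that, for $j\in B_s$,

$$x_jq_j+R(q_j)_-\ \ge\ \gamma_s\ell_s\big(v(z_j)-1\big)+\frac M4(q_j)_++\frac R2(q_j)_- . \tag{11}$$

The left side equals $x_j(q_j)_++(R-x_j)(q_j)_-$, and the claim follows in each of three ranges:

* If $0<z_j<1$, then $M/4\le x_j\le M/2\le R/2$ and $v(z_j)\le1$.
* If $z_j\ge1$, then $q_j=\gamma_s$ and $\ell_sv(z_j)\le x_j-M/4$.
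* If $z_j\le0$, then $q_j=-\gamma_s$ and $\ell_s(v(z_j)-1)\le M/4-x_j$.

Outside the blocks, $q_j=0$. By Lemma 2(b), $\sum_sd_s\gamma_s\ell_s\le\epsilon$. Summing (11) therefore gives

$$\Gamma_F(x)\ge W(x)-\epsilon+\frac M4\|q_+\|_1+\frac R2\|q_-\|_1 .$$

If $D(x)=1$, the right side is at least $F(x)$, since $P\ge0$. If $D(x)<1$, the same holds by (10) and Lemma 4 with $\beta=12\epsilon$.

Now $\nabla f=\psi(F/\epsilon)q+\nabla V$. The entries of $\nabla V$ are nonnegative. They are nonzero only where $x_j>M/2$, and there $q_j\ge0$. Since $V$ is convex and $V(0)=0$,

$$\Gamma_f=\psi(F/\epsilon)\,\Gamma_F+x^T\nabla V\ \ge\ \psi(F/\epsilon)F+V\ \ge\ f .$$

Finally, $f\ge V$ is coercive on the orthant. A minimizer there has $\nabla f\ge0$ and $x^T\nabla f=0$, so its value is zero by (G$_R$). □

### 3.3 Number of queries

Let $N_s$ be the number of keys in a counter of level $s$. Then $N_0=0$, and $N_s=2N_{s-1}+1$ for odd $s$, while $N_s=N_{s-1}+1$ for even $s$. Hence $N_s\le2^s$ and $N_S=2^{S/2+1}-2\ge2^{S/2}$.

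We use Hoeffding's inequality for sampling without replacement [7]. It states that the mean of $w$ draws from a population in $[0,1]$ exceeds the population mean by $a>0$ or more with probability at most $\exp(-2wa^2)$. A score equals such a difference of means multiplied by $d_s/(d_s-w_s)\le2$. Since $w_s\ge400s$, every fixed $x$ satisfies

$$\Pr\big[u_K(x)\ge\tfrac18\big]\le\exp(-w_s/128)\le\frac1{4N_s^2}. \tag{12}$$

Keys of low level can still be guessed with constant probability. The next lemma shows that such guesses save only a fraction of the work.

A query to a counter returns the germs of both $P$ and $D$. Call the query *blank* if $D$ vanishes in a neighborhood of the queried point. For a strategy that keeps querying indefinitely, let $Q\le\infty$ be the number of blank queries before the first one that is not blank.

**Lemma 6.** *Against a counter of level $s$, every deterministic strategy satisfies $\mathbb E\,(N_s-Q)_+\le N_s/4$.*

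*Proof.* Level 0 is trivial. Let the two subcounters have $N^{(1)}$ and $N^{(2)}$ keys, so that $N_s=N^{(1)}+1+N^{(2)}$. Three facts follow from (6).

(i) If $u_K(x)<\frac18$, the query $x$ is blank, and its answer does not depend on the second subcounter.

(ii) If, in addition, $x$ is blank for the first subcounter, then $(P,D)=(P_1,D_1)$ near $x$.

(iii) Given $K$ and the first subcounter, the answer at any $x$ is determined by the answer of the second subcounter at $x$. A query that is blank for the second subcounter is blank for $(P,D)$.

Run the strategy against the first subcounter alone. Let $Q_1$ be its number of initial blank queries, and put $k=\min\{Q_1,N^{(1)}\}$. Let $E$ be the event that $u_K<\frac18$ at the first $k+1$ points of this run. These points are independent of $K$, and $k+1\le N_s$. By (12), $\Pr[E^c]\le1/(4N_s)$.

On $E$, fact (ii) shows that the run against $(P,D)$ begins with the same $k+1$ points. By (i), they are all blank, and their answers do not depend on the second subcounter.

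Condition on any first subcounter and key for which $E$ holds. By (iii), the rest of the run is a deterministic strategy against the second subcounter, whose distribution is unchanged. If this strategy has $Q_2$ initial blank queries, then $Q\ge k+1+Q_2$. So on $E$,

$$(N_s-Q)_+\le(N^{(1)}-Q_1)_++(N^{(2)}-Q_2)_+ .$$

The induction hypothesis gives

$$\mathbb E\,(N_s-Q)_+\le\frac{N^{(1)}}4+\frac{N^{(2)}}4+N_s\Pr[E^c]\le\frac{N_s}4. \qquad\square$$

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Assume (A3) and (5), and let $M\le R\le\infty$. For every randomized algorithm that makes at most*

$$c\,\frac{\lambda nM\min\{R,\,nM\}}{\epsilon}$$

*local queries, there is a $C^\infty$ function $f\in\mathcal F_R$ on which it returns a point with $f\le\epsilon$ with probability at most $\frac12$.*

*Proof.* Take $c=c_1/4$, so that the number of queries is at most $cT<N_S/2$. Draw $f$ from (8), and fix the random seed of the algorithm. Each query to $f$ can be answered with one query to $(P,D)$. Treat the output as one further query, and continue arbitrarily after it.

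If the output has $f\le\epsilon$, it is not blank, by (9). Then $Q<N_S/2$. By Lemma 6 and Markov's inequality, this has probability at most $\frac12$. Averaging over the seed shows that some function in the finite family has success probability at most $\frac12$. It belongs to $\mathcal F_R$ by Proposition 2. □

Combine this with Theorem 1, for accuracies in the range (5) and success probability $\frac23$. If $2n\le\rho=\mathcal O(n)$, the query complexity of $\mathcal F_R$ is

$$\Theta\Big(\frac{\lambda nM\min\{R,nM\}}\epsilon\Big).$$

If $n+\sqrt n\le\rho=\mathcal O(n)$, the query complexity of $\mathcal F_\infty$ is $\Theta(n^2\lambda M^2/\epsilon)$.

**Comment.** The range (5) includes accuracies that are exponentially small in $\sqrt n$. So no method has a bound $\mathrm{poly}(n,\lambda,M)\,\epsilon^{-a}$ with $a<1$, even on $\mathcal F_M$. An accelerated rate, as proposed in [13], with a polynomial prefactor must therefore use more of convexity than the gap inequality. Theorem 2 does not rule out such a rate for convex $f$, and it does not cover $\epsilon\to0$ with $n$ fixed.

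## 4 Complexity of the PG-algorithm for convex objectives

We now return to the exact setting of [13]: $f$ is convex, $\tilde h=h$ and $t=\epsilon/(2\rho\lambda)$. Let $z\in[0,M]^n$ solve (1). The next lemma adapts the standard distance estimate for proximal gradient steps; see e.g. [2].

**Lemma 7.** *If $x\in\mathcal L_e$ and $f(x)>\epsilon$, then*

$$\frac{\|x^+-z\|^2-\|x-z\|^2}{2t}\le n-\frac{\|z\|_1}M-\rho\,\frac{f(x^+)}{f(x)} .$$

*Proof.* Put $d=x^+-x$. Since $G_j=\partial_jg(x)-1/x_j^+$, the left side equals

$$n-\sum_j\frac{z_j}{x_j^+}-\nabla g(x)^T(x^+-z)-\frac{\|d\|^2}{2t}.$$

We have $x^+\le Me$ and $1/(2t)\ge\rho\lambda/f(x)$. Convexity and (A5) give

$$\nabla f(x)^T(x^+-z)+\lambda\|d\|^2\ge f(x)+\nabla f(x)^Td+\lambda\|d\|^2\ge f(x^+).$$

Substituting these three bounds proves the lemma. □

**Theorem 3.** *Put*

$$B=\frac{\rho\lambda}\epsilon\max\Big\{\frac n{\rho-n},\,M^2\Big\}.$$

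*For convex $f$ under (A3)–(A5), the PG-algorithm with $t=\epsilon/(2\rho\lambda)$ reaches $f\le\epsilon$ within $1+3B$ iterations. If $n\ge2$, $\rho\le2n$, $M\ge8$ and $\epsilon<1/64$, then some such $f$ requires at least $B/192$ iterations.*

*Proof.* Suppose that the iterates $x^0=e,\dots,x^k$ all have $f>\epsilon$. Sum Lemma 7, applying $r\ge1+\log r$ to each ratio $f(x^+)/f(x)$:

$$k\Big(\rho-n+\frac{\|z\|_1}M\Big)\le\frac{\rho\lambda}\epsilon\|e-z\|^2+\rho\log\frac{f(e)}\epsilon .$$

From (A5) and $f\ge0$ we get $\|\nabla f(e)\|^2\le4\lambda f(e)$. Together with $f(e)\le\nabla f(e)^T(e-z)$, this gives $f(e)\le4\lambda\|e-z\|^2$. Now use $\log r\le r/2$ and $\|e-z\|^2\le n+M\|z\|_1$ to obtain

$$k\le\frac{3\rho\lambda}\epsilon\cdot\frac{n+M\|z\|_1}{\rho-n+\|z\|_1/M}\le3B .$$

For the lower bound, take $f(x)=\frac1n\sum_jb(x_j)+V(x)$, where $b$ is one of

$$b_1(\xi)=\frac{\zeta(n\xi)}{16n},\qquad b_2(\xi)=\frac{\zeta(2-4\xi/M)}{16}.$$

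Both objectives are convex and nonnegative, and they vanish at $0$ and $Me/2$, respectively. They satisfy $\|\nabla^2f\|\le1$, $\|\nabla f\|_\infty\le M$ and $0<f(e)<M/32$. So (A5) holds, and (A4) follows from Lemma 5.

By symmetry, the iterates have the form $\xi e$. For $\xi\le M/2$ they obey

$$\xi^+-\frac t{\xi^+}=\xi-\frac{t\rho}n\,\frac{b'(\xi)}{b(\xi)}. \tag{13}$$

Take $b=b_1$ and $\xi\in[\frac12,1]$. Then $f\ge1/64>\epsilon$ and $b'/b=1/(\xi-\frac1{2n})$. Since $r-t/r$ is increasing in $r>0$, equation (13) gives $\xi^+<\xi$. Hence

$$\xi-\xi^+\le t\Big(\frac{\rho/n}{\xi-\frac1{2n}}-\frac1\xi\Big)\le\frac{8t(\rho-n)}n .$$

Leaving $[\frac12,1]$ from $\xi=1$ therefore takes at least $\frac{\rho\lambda}{8\epsilon}\cdot\frac n{\rho-n}$ steps.

Take $b=b_2$ and $\xi\in[1,M/4]$. Then $f\ge1/32>\epsilon$ and $0<-b'/b\le8/M$. So $0<\xi^+-\xi\le16t/M+t/\xi^+$, and in particular $\xi^+\le M/2$. It follows that

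$$(\xi^+)^2-\xi^2\le2\xi^+(\xi^+-\xi)\le18t .$$

Since $M^2/16-1\ge3M^2/64$, leaving $[1,M/4]$ takes at least $\rho\lambda M^2/(192\epsilon)$ steps. The larger of the two lower bounds is at least $B/192$. □

Under the conditions of Theorem 3, the factor $n^2M^2$ in [13] can thus be replaced on convex problems by $n^{3/2}+nM^2$ when $\rho=n+\sqrt n$, and by $nM^2$ when $\rho=2n$. For this algorithm and steplength, neither can be lowered by more than a constant factor.
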